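# Policy Verification in Linear MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many samples it takes to check, rather than to find, a near-optimal policy in a linear Markov Decision Process. A verifier interacts with an untrusted prover and must, with confidence $1-\delta$, either reject or output an $\varepsilon$-optimal policy. Our main result concerns the forward model, where the verifier has no simulator, cannot return to a visited state, and is given no coverage guarantee. In dimension $d$ and with horizon $H$, we show that $\Omega(\frac{dH^3}{\varepsilon^2}\log\frac1\delta)$ episodes are necessary, and we give a protocol that uses $\tilde O\big((\frac{dH^3}{\varepsilon^2}+\frac{d^{5/2}H^{11/2}}{\varepsilon})\log\frac1\delta\big)$. This determines the minimax rate, up to logarithms, whenever $\varepsilon\le d^{-3/2}H^{-5/2}$. The rate is linear in $d$, whereas that of learning is quadratic. For discounted linear MDPs with a generative model, we obtain the corresponding rate with no lower-order term.

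## 1 Introduction

In Reinforcement Learning (RL), the party that trains a policy is often not the one that deploys it. The latter can estimate the value of the policy by running it, but this does not reveal whether a much better policy exists. In this paper, we ask how many samples are needed to rule this out when the trainer may help but cannot be trusted. We work in the PAC verification framework of Goldwasser et al. [7], whose central question is when verifying is cheaper than learning. To our knowledge, the published literature leaves this question open for RL with function approximation, including for linear Markov Decision Processes (MDPs) [12].

Our starting point is an idea of Taupin, Jedra and Proutière [20]. They relax the change-of-measure bound for best policy identification by observing that every alternative MDP must shift the mean of one statistic, $r+\gamma V^\star(s')$. The shift is linear in the features, so a G-optimal design fixed in advance detects it. The relaxed bound is linear in the dimension $d$. Their algorithm nevertheless pays $d^2$, because $V^\star$ is unknown. We let the prover name the value function, and we turn the relaxation into a test. Our contributions are the following.

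1. For episodic linear MDPs in the forward model, we prove that every protocol needs $\Omega(dH^3\varepsilon^{-2}\log(1/\delta))$ episodes. We devise DAT (Design-and-Test), which matches this bound up to logarithms and a term of order $1/\varepsilon$. The main difficulty is that the design must be placed on policies, whose features depend on the unknown dynamics. We show that a design valid at accuracy $\varepsilon$ can be built from $\mathrm{poly}(d,H)/\varepsilon$ episodes. The result only requires linear Bellman completeness.

2. For discounted linear MDPs with a generative model and $H=1/(1-\gamma)$, we give a one-message protocol using $O(d\log^2(2d)H^3\varepsilon^{-2}\log(1/\delta))$ samples, and a lower bound that matches up to the factor $\log^2(2d)$. For $\varepsilon\le1$, the prover needs no more samples than a minimax-optimal learner, up to logarithms.

These results are statistical: we do not claim that DAT is computationally efficient. In the forward model, we do not determine the rate for $\varepsilon>d^{-3/2}H^{-5/2}$.

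Section 2 reviews earlier work. Sections 3 to 5 treat the forward model, and Section 6 treats discounted MDPs. Deferred proofs are in the appendices.

## 2 Related Work

We discuss learning and verification separately.

**Learning in linear MDPs.** In the episodic setting, Wagenmaker et al. [21] show that finding an $\varepsilon$-optimal policy takes $\Omega(d^2H^2/\varepsilon^2)$ episodes. He et al. [10] obtain regret $\tilde O(d\sqrt{H^3T})$ over $T$ episodes for large $T$, which corresponds to $\tilde O(d^2H^3/\varepsilon^2)$ episodes. Zanette et al. [24] treat linear Bellman completeness. In the discounted setting with a generative model, Taupin et al. [20] obtain $\tilde O(d^2H^4/\varepsilon^2)$. Kitamura et al. [15] improve this to $\tilde O(d^2H^3/\varepsilon^2)$ for small $\varepsilon$, matching a lower bound of Weisz et al. [23].

We borrow several tools from this literature. Experimental design over policies appears in [22], the exposure of value gaps through average Bellman errors in [11], and variance reduction by differences of value functions in [19]. Section 6 uses the variance-weighted design of [15] and a form of the total variance argument of [2].

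**Verification.** PAC verification has mostly been studied for supervised learning and statistical algorithms [7, 9, 18]. The closest work we know is that of Christ et al. [3], who verify smooth strategies in multi-armed bandits and games with fewer queries than learning needs. Karnin [13] separates exploration from verification in structured bandits, with a trusted explorer. Policy certificates [4] are also issued by a trusted learner. Golowich and Moitra [8] use untrusted Q-value advice to reduce regret in tabular MDPs.

Maiti et al. [17] estimate the best value of a linear bandit on the Euclidean ball from $O(d\varepsilon^{-2}\log(1/\delta))$ samples, by sampling random directions repeatedly. Our residual test also repeats random queries. It allocates them by Levin's work investment strategy [6, Section 8.2.4].

## 3 Models and Objectives

### 3.1 Episodic linear MDPs

The state and action spaces are finite, and no bound depends on their sizes. We write $x=(s,a)$. The features $\phi(x)$ are known and span $\mathbb R^d$, and we call a function *linear* if it has the form $x\mapsto\phi(x)^\top u$. At step $h\in[H]$, the reward $r_h$ lies in $[0,1]$ and has mean $\phi(x)^\top\theta_h$. The next state has law $\phi(x)^\top\mu_h(\cdot)$.

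Episodes start at a fixed state $s_1$. We denote by $V^\pi$ the expected return of a policy $\pi$, by $V^\star$ its maximum, and by $Q^\star=(Q^\star_h)_h$ the optimal Q function. The set $\Pi_\varepsilon(\mathcal M)$ consists of the possibly randomized policies with $V^\pi\ge V^\star-\varepsilon$ in the MDP $\mathcal M$.

We use the Kiefer–Wolfowitz theorem [16, Theorem 21.1]. It states that for any finite set of features spanning $\mathbb R^d$, there is a distribution $\omega$ on at most $d(d+1)/2$ of them with
$$\max_x\|\phi(x)\|^2_{\Lambda(\omega)^{-1}}=d,\qquad \Lambda(\omega)=\mathbb E_\omega[\phi\phi^\top].$$
Such an $\omega$ is a *G-optimal design*. Replacing $\phi$ by $(d\Lambda(\omega))^{-1/2}\phi$, we may assume that
$$\|\phi(x)\|\le1\quad\text{and}\quad\|u\|\le\sqrt d\,\max_x|\phi(x)^\top u|\quad\text{for all }x,u.\tag{1}$$

### 3.2 Policy verification

A protocol consists of a verifier and an honest prover. In the *forward model*, the verifier's only access to the MDP is to run episodes from $s_1$. It exchanges messages with a prover, and eventually outputs a policy or rejects. The protocol is *$(\varepsilon,\delta)$-correct* if the following hold for every linear MDP $\mathcal M$ with the given features.

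**Completeness.** With the honest prover, the verifier outputs a policy in $\Pi_\varepsilon(\mathcal M)$ with probability at least $1-\delta$.

**Soundness.** With any prover, it outputs a policy outside $\Pi_\varepsilon(\mathcal M)$ with probability at most $\delta$.

The sample complexity is the number $N$ of episodes run by the verifier. Our lower bounds hold even if the honest prover knows $\mathcal M$. In our upper bounds, it needs only sample access. Throughout, $\delta\le1/4$, and $\tilde O$ hides logarithmic factors in $d$, $H$ and $1/\varepsilon$.

## 4 Sample Complexity Lower Bounds

Let $N_{h,x}$ count the verifier's visits to $x$ at step $h$. Let $\mathrm{KL}_{h,x}(\mathcal M,\mathcal M')$ be the Kullback–Leibler divergence between the laws of the resulting reward and next state in the two MDPs. The usual change-of-measure inequality survives the addition of a prover.

**Proposition 1.** *If $\Pi_\varepsilon(\mathcal M)\cap\Pi_\varepsilon(\mathcal M')=\emptyset$, then every $(\varepsilon,\delta)$-correct protocol satisfies*
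$$\sum_{h,x}\mathbb E_{\mathcal M}[N_{h,x}]\,\mathrm{KL}_{h,x}(\mathcal M,\mathcal M')\ge\log\frac1{2.4\delta}.$$

Applying it to a waiting-state construction in the style of [5] gives the minimax bound.

**Theorem 1.** *Let $d\ge5$, $H\ge2$ and $\varepsilon\le H/40$. There is a linear MDP $\mathcal M$ of dimension $d$ on which every $(\varepsilon,\delta)$-correct protocol has*
$$\mathbb E_{\mathcal M}[N]=\Omega\Big(\frac{dH^3}{\varepsilon^2}\log\frac1\delta\Big).$$

## 5 The DAT Algorithm

DAT first builds a short list of policies, without help from the prover. The prover then names a Q function, and the verifier tests its Bellman residual along these policies.

Let $\varepsilon\le1$ and set
$$\alpha=\frac\varepsilon8,\qquad \iota=\log\frac{C_0dH}{\alpha},\qquad L=dH\iota,\qquad K=\lceil40L\rceil,$$
$$\beta=c_1H\sqrt{d\iota},\qquad n=\Big\lceil \frac{c_3H^2L\sqrt K}{\alpha}\Big\rceil,\qquad \nu=\frac{c_2H^4L}{n},\qquad n'=\Big\lceil c_4\iota\Big(n+\frac{KH^2}{\alpha^2}\Big)\Big\rceil .$$
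The absolute constants $c_1,c_2,c_3,c_4,C_0$ are chosen sufficiently large, in this order. Both $2HKn$ and $n'$ are $O(\iota^3(dH/\alpha)^6)$, with a constant independent of $C_0$. We can therefore choose $C_0$ so that both are at most $e^{9\iota}$, and so that $(K+1)e^{-L}\le0.01$.

### 5.1 Bellman residuals and confidence set

Let $\mathcal F$ be the set of $f=(f_h)_{h\in[H]}$ with $f_h$ linear and $0\le f_h\le H-h+1$. Write $V^f_h(s)=\max_af_h(s,a)$, $V_{H+1}^f=0$ and $v(f)=V_1^f(s_1)$. Let $\pi_f$ be a greedy policy for $f$. For an episode, define
$$y_h^f=r_h+V^f_{h+1}(s_{h+1})-f_h(x_h)\in[-H,H],\qquad Y^f=\sum_{h=1}^Hy_h^f .$$

The mean of $y_h^f$ given $x_h$ and the past is a linear function $\phi(x_h)^\top b_h^f$, and $\|b_h^f\|\le H\sqrt d$ by (1). Moreover, $Q^\star\in\mathcal F$ and $b^{Q^\star}=0$. These are the only consequences of linearity used in this section. They also hold under linear Bellman completeness, that is, when Bellman backups of linear functions are linear.

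Let $\Psi^\pi=(\mathbb E_\pi\phi(x_h))_h\in\mathbb R^{dH}$ and $A_h^f=V_h^f(s_h)-f_h(x_h)\ge0$. Then
$$\mathbb E_\pi Y^f=\langle\Psi^\pi,b^f\rangle,\qquad Y^f=\sum_hr_h-v(f)+\sum_hA_h^f.\tag{2}$$
We abbreviate $Y^\star=Y^{Q^\star}$. With sums taken over all episodes collected so far, define the least-squares confidence set
$$\mathcal C=\Big\{f\in\mathcal F:\ \Big\|\sum\phi(x_h)y_h^f\Big\|_{\Lambda_h^{-1}}\le\beta\ \text{ for all }h\Big\},\qquad\Lambda_h=I+\sum\phi(x_h)\phi(x_h)^\top .$$

### 5.2 Sampling rule

By (2), we would like a G-optimal design for the vectors $\Psi^\pi$. Estimating these vectors to accuracy $\varepsilon$ would be too expensive. Instead, we use the fact that the rewards cancel in $Y^g-Y^f$. If the second moment of this difference is of order $1/n$ on $\mathcal C$, then $n$ episodes estimate its mean to order $1/n$.

Algorithm 1 alternates between enforcing this small second moment and enlarging the design. It uses the list $\mathcal P(\pi,f,g)$ of $2H-1$ policies. This list contains $\pi$ and, for each $h=2,\dots,H$, the two policies that follow $\pi$ before step $h$ and then switch to $\pi_f$ or to $\pi_g$. We write $\hat{\mathbb E}_j$ for the average over batch $j$.

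> **Algorithm 1: Design**
>
> Let $m=1$ and let $\pi_1$ be any Markov policy. Run $n$ episodes of $\pi_1$ (batch 1).
>
> Repeat at most $K$ times, recomputing $\mathcal C$ each time:
>
> 1. *Localize.* If some $f,g\in\mathcal C$ and $j\le m$ satisfy $\hat{\mathbb E}_j[(Y^g-Y^f)^2]>\nu$, run $n$ episodes of each policy in $\mathcal P(\pi_j,f,g)$.
> 2. *Extend.* Otherwise, if some $f,g\in\mathcal C$ satisfy $v(f)-v(g)>\alpha$ and $\sum_{j\le m}(\hat{\mathbb E}_j[Y^g-Y^f])^2\le\alpha^2$, increase $m$ by one, set $\pi_m=\pi_f$, and run $n$ episodes of $\pi_m$ (batch $m$).
> 3. Otherwise, return $\mathcal C$ and $\pi_1,\dots,\pi_m$.
>
> If nothing has been returned, declare failure.

**Proposition 2.** *Algorithm 1 runs at most $2HKn$ episodes. With probability at least $0.95$, it returns $\mathcal C$ and $m\le K$ policies such that:*

*(i) $Q^\star\in\mathcal C$;*

*(ii) $\mathbb E_{\pi_j}[(Y^f-Y^\star)^2]\le3\nu$ and $\mathbb E_{\pi_j}[(Y^f)^2]\le9H^2$ for all $f\in\mathcal C$ and $j\le m$;*

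*(iii) every $f\in\mathcal C$ with $|v(f)-V^\star|>\alpha$ satisfies $\sum_{j\le m}(\mathbb E_{\pi_j}Y^f)^2\ge\alpha^2/4$.*

Property (iii) plays the role of the Kiefer–Wolfowitz theorem in dimension $dH$.

### 5.3 Residual test

Estimating all $m$ means in (iii) would cost a number of episodes quadratic in $m$. Testing them is cheaper.

Let $\tau\in(0,1]$ and $\kappa\ge1$, and let $\omega$ be a distribution over a set of arms. Arm $x$ yields independent samples $Z\in[-1/\tau,1/\tau]$ with mean $z(x)$. Let $C_T$ be a large absolute constant. For each $k=1,\dots,\ell=\lceil\log_4(2\kappa)\rceil$, the procedure $\mathrm{Test}(\omega,\kappa,\tau)$ sets $\tau_k=2^{-k}\tau$ and proceeds as follows.

- It draws $m_k=\lceil32\kappa4^{-k}\rceil$ arms independently from $\omega$.
- It samples each of them $n_k=\lceil C_T\log(2\kappa)/\tau_k^2\rceil$ times.
- It fails if, for one of them, the empirical mean exceeds $\tau_k/2$ in absolute value or the empirical second moment exceeds $2$.

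The test passes if it fails at no level.

**Proposition 3.** *The test uses $O(\kappa\log^2(2\kappa)/\tau^2)$ samples.*

*(i) If $\mathbb E_\omega\min(z^2,\tau^2)\ge\tau^2/\kappa$, it fails with probability at least $0.9$.*

*(ii) If $\mathbb E Z^2\le1$ on every arm and $\mathbb E_\omega z^2\le\tau^2/(C_T\kappa\log(2\kappa))$, it passes with probability at least $0.9$.*

### 5.4 Decision rule

> **Algorithm 2: DAT**
>
> Receive a policy $\hat\pi$. Perform the following round $R=\lceil18\log(1/\delta)\rceil$ times, with fresh data each time:
>
> 1. Run Algorithm 1. If it fails, the round is not accepted.
> 2. Send its data and policies to the prover, and receive $f$.
> 3. Run $\mathrm{Test}(\mathrm{Unif}[m],m,\alpha/(6H))$, where arm $j$ runs $\pi_j$ and yields $Y^f/(3H)$.
> 4. Compute the average return $\hat V$ of $\lceil2H^2/\alpha^2\rceil$ episodes of $\hat\pi$.
> 5. Accept the round if $f\in\mathcal C$, the test passes, and $\hat V\ge v(f)-6\alpha$.
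>
> Output $\hat\pi$ if more than half of the rounds are accepted, and reject otherwise.

The honest prover sends an $\varepsilon/2$-optimal policy $\hat\pi$, obtained by any method. In each round, it runs $n'$ episodes of each $\pi_j$. Writing $\tilde{\mathbb E}_j$ for the resulting averages, it sends a minimizer of $\sum_j(\tilde{\mathbb E}_jY^f)^2$ over $\mathcal C$.

### 5.5 Performance analysis

**Theorem 2.** *Against any prover, DAT outputs a policy outside $\Pi_\varepsilon(\mathcal M)$ with probability at most $\delta$.*

*Proof.* Suppose that $\hat\pi\notin\Pi_\varepsilon(\mathcal M)$, and consider one round conditionally on the previous ones. Except with probability $0.1$, the conclusions of Proposition 2 hold and, by Hoeffding's inequality, $|\hat V-V^{\hat\pi}|\le\alpha$. In that case, acceptance requires $f\in\mathcal C$ and
$$v(f)\le V^{\hat\pi}+7\alpha<V^\star-\alpha .$$
For such an $f$, Proposition 2(iii) gives $\sum_jz(j)^2\ge\tau^2$, where $\tau=\alpha/(6H)$. Hence $\sum_j\min(z(j)^2,\tau^2)\ge\tau^2$. The samples are bounded by $H/3\le1/\tau$ and are drawn after $f$ is received. By Proposition 3(i), the test passes with probability at most $0.1$.

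Each round is thus accepted with conditional probability at most $1/3$. By the Azuma–Hoeffding inequality, a majority is accepted with probability at most $e^{-R/18}\le\delta$. ∎

**Theorem 3.** *With the honest prover, DAT outputs $\hat\pi$ with probability at least $1-\delta$. The verifier always runs at most*
$$O\Big(\Big(\frac{dH^3\iota^3}{\varepsilon^2}+\frac{d^{5/2}H^{11/2}\iota^{5/2}}{\varepsilon}\Big)\log\frac1\delta\Big)$$
*episodes. Beyond finding $\hat\pi$, the honest prover runs $\tilde O\big((d^2H^4/\varepsilon^2+d^{5/2}H^{9/2}/\varepsilon)\log(1/\delta)\big)$ episodes.*

Together, Theorems 1 to 3 show that the minimax sample complexity of verification is $\tilde\Theta(dH^3\varepsilon^{-2}\log(1/\delta))$ for $d\ge5$, $H\ge2$ and $\varepsilon\le d^{-3/2}H^{-5/2}$.

## 6 Discounted Linear MDPs

We now consider stationary linear rewards and dynamics with discount factor $\gamma$, and set $H=1/(1-\gamma)$. The verifier has a generative model, and $N$ counts its queries. Policies are stationary, and $\varepsilon$-optimality is required at every state.

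### 6.1 Sample complexity lower bounds

**Theorem 4.** *Let $d\ge3$, $\gamma\ge1/2$ and $\varepsilon\le H/40$. There is a linear MDP $\mathcal M$ of dimension $d$ on which every $(\varepsilon,\delta)$-correct protocol has $\mathbb E_{\mathcal M}[N]=\Omega(dH^3\varepsilon^{-2}\log(1/\delta))$.*

### 6.2 The DAT-D algorithm

The design can now be placed directly on (state, action) pairs. We weight it by the variance of the next value, which the prover must also certify. The prover sends a design $\omega$ and two linear functions $f$ and $q$. With $V(s)=\max_af(s,a)$, it claims that the linear functions
$$e_1(x)=\mathbb E[r+\gamma V(s')\mid x]-f(x),\qquad e_2(x)=\mathbb E[\gamma^2V(s')^2\mid x]-q(x)$$
are small.

> **Algorithm 3: DAT-D**
>
> 1. Receive $(f,q,\omega)$. Set $w=q-f^2+4H$ and $\tau=\varepsilon/(14H^{3/2})$.
> 2. Reject unless $0\le f\le H$, $|q|\le2H^2$ and $w\ge H$ everywhere.
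> 3. Reject unless $\Lambda_w=\mathbb E_\omega[\phi\phi^\top/w]$ is invertible and $\max_x\|\phi(x)\|^2_{\Lambda_w^{-1}}/w(x)\le49d$.
> 4. Repeat $\lceil18\log(2/\delta)\rceil$ times: run $\mathrm{Test}(\omega,49d,\tau)$ on each of
> $$Z_1=\frac{r+\gamma V(s')-f(x)}{2\sqrt{w(x)}},\qquad Z_2=\frac{\gamma^2V(s')^2-q(x)}{2H\sqrt{w(x)}} .$$
> 5. Output $\pi_f$ if both tests pass in more than half of the repetitions, and reject otherwise.

**Theorem 5.** *For every $\varepsilon\in(0,H]$, there is an honest prover with which DAT-D is $(\varepsilon,\delta)$-correct. The verifier and this prover use, respectively,*
$$O\Big(\frac{d\log^2(2d)\,H^3}{\varepsilon^2}\log\frac1\delta\Big)\qquad\text{and}\qquad\tilde O\Big(\frac{d\,(d+\log(1/\delta))\,H^3}{\min(\varepsilon,1)^2}\Big)$$
*samples.*

For small $\varepsilon$ and constant $\delta$, learning costs $\tilde\Theta(d^2H^3/\varepsilon^2)$ [15, 23]. An untrusted prover therefore saves a factor $d$ and no more, up to logarithms.

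## References

[1] Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.

[2] M. G. Azar, R. Munos, H. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. Machine Learning, 2013.

[3] M. Christ, D. Reichman, J. Shafer. Protocols for verifying smooth strategies in bandits and games. 2025.

[4] C. Dann, L. Li, W. Wei, E. Brunskill. Policy certificates: towards accountable reinforcement learning. ICML, 2019.

[5] O. D. Domingues, P. Ménard, E. Kaufmann, M. Valko. Episodic reinforcement learning in finite MDPs: minimax lower bounds revisited. ALT, 2021.

[6] O. Goldreich. *Introduction to Property Testing*. Cambridge University Press, 2017.

[7] S. Goldwasser, G. Rothblum, J. Shafer, A. Yehudayoff. Interactive proofs for verifying machine learning. ITCS, 2021.

[8] N. Golowich, A. Moitra. Can Q-learning be improved with advice? COLT, 2022.

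[9] T. Gur et al. On the power of interactive proofs for learning. STOC, 2024.

[10] J. He, H. Zhao, D. Zhou, Q. Gu. Nearly minimax optimal reinforcement learning for linear Markov decision processes. ICML, 2023.

[11] N. Jiang, A. Krishnamurthy, A. Agarwal, J. Langford, R. Schapire. Contextual decision processes with low Bellman rank are PAC-learnable. ICML, 2017.

[12] C. Jin, Z. Yang, Z. Wang, M. Jordan. Provably efficient reinforcement learning with linear function approximation. COLT, 2020.

[13] Z. Karnin. Verification based solution for structured MAB problems. NeurIPS, 2016.

[14] E. Kaufmann, O. Cappé, A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. JMLR, 2016.

[15] T. Kitamura et al. Regularization and variance-weighted regression achieves minimax optimality in linear MDPs: theory and practice. ICML, 2023.

[16] T. Lattimore, C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

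[17] A. Maiti, Y. Xu, K. Jamieson. On the power of adaptivity for ε-best arm identification in linear bandits. arXiv:2605.15663, 2026.

[18] S. Mutreja, J. Shafer. PAC verification of statistical algorithms. COLT, 2023.

[19] A. Sidford, M. Wang, X. Wu, L. Yang, Y. Ye. Near-optimal time and sample complexities for solving Markov decision processes with a generative model. NeurIPS, 2018.

[20] J. Taupin, Y. Jedra, A. Proutière. Best policy identification in linear MDPs. arXiv, 2022.

[21] A. Wagenmaker, Y. Chen, M. Simchowitz, S. Du, K. Jamieson. Reward-free RL is no harder than reward-aware RL in linear Markov decision processes. ICML, 2022.

[22] A. Wagenmaker, K. Jamieson. Instance-dependent near-optimal policy identification in linear MDPs via online experiment design. NeurIPS, 2022.

[23] G. Weisz, A. György, T. Kozuno, C. Szepesvári. Confident approximate policy iteration for efficient local planning in $q^\pi$-realizable MDPs. NeurIPS, 2022.

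[24] A. Zanette, A. Lazaric, M. Kochenderfer, E. Brunskill. Learning near optimal policies with low inherent Bellman error. ICML, 2020.

## A Sample Complexity Lower Bounds

We write $\mathrm{kl}$ for the divergence between Bernoulli distributions. We use $\mathrm{kl}(p,p')\le(p-p')^2/(p'(1-p'))$.

### A.1 Proof of Proposition 1

Consider the prover that behaves as the honest prover does on $\mathcal M$, drawing any samples it needs from a private copy of $\mathcal M$. It is also a legitimate prover when the true MDP is $\mathcal M'$. Together with the verifier, it forms a single randomized sampling algorithm.

The event that the output belongs to $\Pi_\varepsilon(\mathcal M)$ has probability at least $1-\delta$ under $\mathcal M$, by completeness. It has probability at most $\delta$ under $\mathcal M'$, by soundness. By the chain rule and data processing, as in [14, Lemma 1], the sum in the statement is at least $\mathrm{kl}(1-\delta,\delta)\ge\log(1/(2.4\delta))$. The same argument applies to a generative model. ∎

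### A.2 Proof of Theorem 1

There are three states: the initial state $s_1$, and absorbing states *good* and *bad*. The actions are *wait* and $a\in[d-3]$. We assign distinct standard basis vectors to the $d-2$ pairs $(s_1,\cdot)$, to *good* and to *bad*.

Let $H'=\lfloor H/2\rfloor$. Waiting keeps the system at $s_1$. At a step $h\le H'$, action $a$ leads from $s_1$ to *good* with probability $p_{h,a}$, and otherwise to *bad*. At later steps, it leads to *bad*. The reward is $1$ in *good* at steps $h>H'$, and $0$ otherwise. This MDP is linear. We call the pairs $(h,a)$ with $h\le H'$ arms. An episode pulls at most one arm, and arm $i$ is worth $(H-H')p_i$.

Let $\eta=5\varepsilon/H\le1/8$. In $\mathcal M$, arm $1$ has $p_1=1/2+\eta$ and all other arms have parameter $1/2$. For $i\ne1$, the MDP $\mathcal M_i$ differs from $\mathcal M$ only in that $p_i=1/2+2\eta$.

The probability that a policy pulls arm $1$ is the same in all these MDPs. Since $(H-H')\eta\ge2.5\varepsilon$, this probability is at least $0.6$ on $\Pi_\varepsilon(\mathcal M)$ and at most $0.4$ on $\Pi_\varepsilon(\mathcal M_i)$. The two sets are therefore disjoint.

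As $\mathrm{kl}(1/2,1/2+2\eta)\le534\varepsilon^2/H^2$, Proposition 1 gives
$$\mathbb E_{\mathcal M}[N_i]\ge\frac{H^2}{534\varepsilon^2}\log\frac1{2.4\delta}.$$
It remains to sum over the $(d-3)H'-1\ge dH/15$ arms $i\ne1$. ∎

### A.3 Proof of Theorem 4

Take a state $s_0$ with reward $1$ and $d-1$ actions, and an absorbing state with reward $0$. The features are standard basis vectors. Action $a$ leaves $s_0$ with probability $t_a/H$, where $t_a\in[1/2,1]$. A policy then has value $H/(1+\gamma\bar t)$ at $s_0$, where $\bar t=\sum_a\pi(a|s_0)t_a$. This value decreases in $\bar t$ at rate at least $\gamma H/(1+\gamma)^2\ge2H/9$.

Let $\eta=10\varepsilon/H\le1/4$. In $\mathcal M$, set $t_1=1-\eta$ and $t_a=1$ for $a\ne1$. The MDP $\mathcal M_a$ changes $t_a$ to $1-2\eta$. An $\varepsilon$-optimal policy has $\pi(1|s_0)\ge0.55$ in $\mathcal M$ and $\pi(1|s_0)\le0.45$ in $\mathcal M_a$. Finally,
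$$\mathrm{kl}\big(1/H,(1-2\eta)/H\big)\le16\eta^2/H=1600\varepsilon^2/H^3 .$$
We apply Proposition 1 and sum over the $d-2$ actions $a\neq1$. ∎

## B Sampling Rule

We repeatedly use the following fact. A subset of a ball of radius $H$ in a $d$-dimensional normed space has an $\eta$-net of size at most $(1+2H/\eta)^d$. We apply it to linear functions under the supremum norm.

### B.1 Concentration lemmas

**Lemma 1.** *With probability at least $0.98$, the following holds throughout Algorithm 1: $Q^\star\in\mathcal C$, and $\|b_h^f\|_{\Lambda_h}\le2\beta$ for all $f\in\mathcal C$ and all $h$.*

*Proof.* Let $S_h^f=\sum\phi(x_h)(y_h^f-\phi(x_h)^\top b_h^f)$. The noise terms in this sum depend on $f$ only through $f_{h+1}$, and they are conditionally centered and $H$-subgaussian. For fixed $h$ and $f_{h+1}$, Theorem 1 of [1] states that with probability at least $1-p$, at all times,
$$\|S_h^f\|^2_{\Lambda_h^{-1}}\le H^2\big(\log\det\Lambda_h+2\log(1/p)\big).$$
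There are at most $e^{9\iota}$ episodes, so $\log\det\Lambda_h\le10d\iota$.

Take a union bound over $h$ and over an $e^{-9\iota}$-net for $f_{h+1}$, which has size at most $e^{11d\iota}$. Since $\|\sum_i\phi_ia_i\|_{\Lambda_h^{-1}}\le\|a\|_2$, passing to the net changes $\|S_h^f\|_{\Lambda_h^{-1}}$ by at most $2$. For large $c_1$, we obtain with probability at least $0.98$ that
$$\|S_h^f\|_{\Lambda_h^{-1}}+H\sqrt d\le\beta\quad\text{for all $f$, all $h$ and all times.}$$
Both claims now follow from $\sum\phi(x_h)y_h^f=\Lambda_hb_h^f-b_h^f+S_h^f$ and $\|b_h^f\|_{\Lambda_h^{-1}}\le H\sqrt d$. ∎

**Lemma 2.** *There is an absolute constant $c$ with the following property. Let $\hat{\mathbb E}$ average $M\le e^{9\iota}$ independent episodes of a fixed policy. With probability at least $1-e^{-L}$, for all $f,g\in\mathcal F$ and $D=Y^g-Y^f$,*
$$\hat{\mathbb E}D^2\le2\mathbb ED^2+\frac{cH^4L}M,\qquad \mathbb ED^2\le2\hat{\mathbb E}D^2+\frac{cH^4L}M,$$
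$$|\hat{\mathbb E}D-\mathbb ED|\le c\Big(\sqrt{\frac{L\,\mathbb ED^2}M}+\frac{H^2L}M\Big).$$

*Proof.* We have $|D|\le2H^2$ and $\mathrm{Var}(D^2)\le4H^4\mathbb ED^2$. For a fixed pair, Bernstein's inequality gives, with probability at least $1-4e^{-u}$,
$$|\hat{\mathbb E}D-\mathbb ED|\le\sqrt{\frac{2u\,\mathbb ED^2}M}+\frac{3H^2u}M,\qquad|\hat{\mathbb E}D^2-\mathbb ED^2|\le\frac{\mathbb ED^2}2+\frac{7H^4u}M .$$
A $1/M$-net of $\mathcal F^2$ has size at most $(1+2HM)^{2dH}=e^{O(L)}$. Passing to it changes $D$ by at most $4H/M$ and $D^2$ by at most $16H^3/M$. A union bound with $u$ a large multiple of $L$ concludes the proof. ∎

### B.2 Variance lemmas

The next lemma is the key step. If $Y^g-Y^f$ has a large second moment, then the Bellman residuals of $f$ and $g$ differ under a policy that the verifier can run.

**Lemma 3.** *Let $\pi$ be a Markov policy, let $f,g\in\mathcal F$, and set $\rho_h=\phi(x_h)^\top(b_h^g-b_h^f)$. Then*
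$$\mathbb E_\pi[(Y^g-Y^f)^2]\le2H\sum_{\pi'\in\mathcal P(\pi,f,g)}\mathbb E_{\pi'}\sum_{h=1}^H\rho_h^2 .$$

*Proof.* Let $U_h=V_h^g(s_h)-V_h^f(s_h)$. The variables
$$y_h^g-y_h^f-\rho_h=U_{h+1}-\mathbb E[U_{h+1}\mid x_h]$$
are martingale differences, and $U_{H+1}=0$. Hence
$$\mathbb E_\pi[(Y^g-Y^f)^2]\le2H\,\mathbb E_\pi\sum_h\rho_h^2+2\sum_{h=2}^H\mathbb E_\pi U_h^2.\tag{3}$$

Telescoping from step $h$ gives
$$\sum_{k\ge h}(y_k^g-y_k^f)=-U_h+\sum_{k\ge h}(A_k^g-A_k^f).$$
The terms $A^f_k$ vanish under $\pi_f$, and the terms $A_k^g$ vanish under $\pi_g$. Therefore
$$\mathbb E_{\pi_g}\Big[\sum_{k\ge h}\rho_k\,\Big|\,s_h\Big]\le-U_h\le\mathbb E_{\pi_f}\Big[\sum_{k\ge h}\rho_k\,\Big|\,s_h\Big].$$
By the Jensen and Cauchy–Schwarz inequalities,
$$U_h^2\le H\sum_{\pi'\in\{\pi_f,\pi_g\}}\mathbb E_{\pi'}\Big[\sum_{k\ge h}\rho_k^2\,\Big|\,s_h\Big].$$
Averaging over the law of $s_h$ under $\pi$ produces the two policies that switch at step $h$. We substitute the result into (3). ∎

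**Lemma 4.** *For every policy $\pi$, $(\mathbb E_\pi[(Y^\star)^2])^{1/2}\le5H/2$.*

*Proof.* Write $A_h=A_h^{Q^\star}$. Given the history up to and including $x_h$, the mean of $\sum_{k\ge h}A_k$ equals $V_h^\star(s_h)$ minus the expected remaining reward. It is thus at most $H$. Consequently,
$$\mathbb E\Big(\sum_hA_h\Big)^2\le2\,\mathbb E\sum_hA_h\sum_{k\ge h}A_k\le2H^2 .$$
We conclude with (2), since $|\sum_hr_h-V^\star|\le H$ and $1+\sqrt2\le5/2$. ∎

### B.3 Proof of Proposition 2

The number of episodes is at most $n+K(2H-1)n\le2HKn$.

**The good event.** We require the event of Lemma 1, and that of Lemma 2 for each batch. Lemma 2 is applied conditionally on the choice of the batch's policy. For $c_2\ge2c$ and large $c_3$, we then have $3\nu\le H^2/4$. For every batch $j$ and every $D=Y^g-Y^f$, we also have
$$\hat{\mathbb E}_jD^2>\nu\ \Longrightarrow\ \mathbb E_{\pi_j}D^2\ge\nu/4,\tag{4}$$
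$$\hat{\mathbb E}_jD^2\le\nu\ \Longrightarrow\ \mathbb E_{\pi_j}D^2\le3\nu\ \text{ and }\ |\hat{\mathbb E}_jD-\mathbb E_{\pi_j}D|\le c(\sqrt{3c_2}+1)\frac{H^2L}n\le\frac\alpha{2\sqrt K}.\tag{5}$$

In a Localize step, let $X$ be the sum of $\sum_h\rho_h^2$ over the new episodes. Given the past, $X$ is a sum of independent terms in $[0,4H^3]$. If $\mathbb E_{\pi_j}D^2\ge\nu/4$, then Lemma 3 gives $\mathbb EX\ge n\nu/(8H)=c_2H^3L/8$. By the multiplicative Chernoff bound,
$$X\ge c_2H^3L/16\tag{6}$$
except with probability $e^{-c_2L/256}\le e^{-L}$. We require (6) in every such step. The total failure probability is at most $0.02+2(K+1)e^{-L}\le0.05$.

**There are at most $15L$ Localize steps.** By (4), inequality (6) holds in each of them. For some $h$, the new episodes therefore contribute at least $c_2H^2L/16$ to $\sum\rho_h^2$. This is at least $16\beta^2$ when $c_2\ge256c_1^2$.

Let $u=b_h^g-b_h^f$. By Lemma 1, $u^\top\Lambda_hu\le16\beta^2$ before the step, so this quadratic form at least doubles. Since $\Lambda_h$ increases in the semidefinite order, $\det\Lambda_h$ at least doubles too. The product $\prod_h\det\Lambda_h$ stays between $1$ and $e^{10L}$. This allows at most $10L/\log2\le15L$ steps.

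**There are at most $18L$ Extend steps.** Let
$$\lambda=\frac{\alpha^2}{8dH^3},\qquad\Gamma=\lambda I+\sum_{j\le m}\Psi^{\pi_j}(\Psi^{\pi_j})^\top .$$
In an Extend step, let $u=b^g-b^f$, so that $\|u\|^2\le4dH^3$. No Localize step was available, so (5) applies to every batch. With (2), it gives
$$u^\top\Gamma u\le\alpha^2/2+(\alpha+\alpha/2)^2\le3\alpha^2 .$$
On the other hand, (2) shows that
$$\langle\Psi^{\pi_f},u\rangle=v(f)-v(g)+\mathbb E_{\pi_f}\sum_hA_h^g>\alpha .$$
Hence $\|\Psi^{\pi_f}\|^2_{\Gamma^{-1}}\ge1/3$, and the step multiplies $\det\Gamma$ by at least $4/3$. Since $\|\Psi^\pi\|^2\le H$, we always have
$$1\le\det(\Gamma/\lambda)\le\big(1+8(K+1)H^3/\alpha^2\big)^{dH}\le e^{5L}.$$
This allows at most $5L/\log(4/3)\le18L$ steps.

**Conclusion.** As $33L<K$, the algorithm returns. Property (i) is part of Lemma 1. On return, the premise of (5) holds for all pairs in $\mathcal C$ and all batches. Together with Lemma 4 and $\sqrt{3\nu}\le H/2$, this gives (ii).

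Finally, let $f\in\mathcal C$ satisfy $|v(f)-V^\star|>\alpha$. Neither $(f,Q^\star)$ nor $(Q^\star,f)$ triggered an Extend step, so $\sum_j(\hat{\mathbb E}_j[Y^f-Y^\star])^2>\alpha^2$. Since $\mathbb E_{\pi_j}Y^\star=0$, (5) and the triangle inequality give (iii). ∎

## C Residual Test

**Proof of Proposition 3.** Since $4^\ell<8\kappa$, we have $m_k\le40\kappa4^{-k}$. So at most $14\kappa$ arms are drawn, and each level uses $O(\kappa\log(2\kappa)/\tau^2)$ samples.

Consider an arm sampled at level $k$. Using $|Z|\le1/\tau$, the Bernstein and multiplicative Chernoff inequalities give three bounds.

- If $\mathbb EZ^2\le4$, the empirical mean is within $\tau_k/4$ of $z$, except with probability $2e^{-n_k\tau_k^2/134}$.
- If $\mathbb EZ^2\le1$, the empirical second moment is at most $2$, except with probability $e^{-3n_k\tau^2/8}$.
- If $\mathbb EZ^2>4$, the empirical second moment exceeds $2$, except with probability $e^{-n_k\tau^2/2}$.

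For large $C_T$, each of these probabilities is at most $1/(1000\kappa)$.

*Proof of (i).* Let $p_k=\omega(|z|>\tau_k)$. Pointwise,
$$\min(z^2,\tau^2)\le\tau_\ell^2+4\sum_{k=1}^\ell\tau_k^2\,\mathbf 1\{|z|>\tau_k\},$$
and $\tau_\ell^2\le\tau^2/(2\kappa)$. Hence $\sum_k4^{-k}p_k\ge1/(8\kappa)$, and so $\sum_km_kp_k\ge4$. With probability at least $1-e^{-4}$, some level $k$ draws an arm with $|z|>\tau_k$. By the first or third bound above, that arm makes the test fail with conditional probability at least $0.999$.

*Proof of (ii).* By Markov's inequality, the probability that some level $k$ draws an arm with $|z|>\tau_k/4$ is at most
$$\sum_k\frac{16m_k\mathbb E_\omega z^2}{\tau_k^2}\le\frac{640\kappa\ell\,\mathbb E_\omega z^2}{\tau^2}\le0.05 .$$
Otherwise, the first two bounds show that the test fails with probability at most $0.028$. ∎

## D Sample Complexity Analysis

### D.1 Proof of Theorem 3

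In each round, the verifier runs at most $2HKn+O(K\log^2(2K)H^2/\alpha^2)$ episodes, and the prover runs at most $Kn'$. This gives the stated complexities.

For completeness, fix a round and work on the event of Proposition 2. We use Euclidean norms of vectors indexed by $j\le m$. By Lemma 4 and Markov's inequality, with probability at least $0.95$,
$$\|(\tilde{\mathbb E}_jY^\star)_j\|^2\le180KH^2/n' .$$
Next, apply Lemma 2 to the prover's batches. By Proposition 2(ii) and the last inequality in (5), with probability at least $0.99$,
$$\big|\tilde{\mathbb E}_j[Y^f-Y^\star]-\mathbb E_{\pi_j}Y^f\big|\le\frac\alpha{2\sqrt K}\sqrt{\frac n{n'}}\qquad\text{for all }f\in\mathcal C\text{ and }j\le m .$$

Since $Q^\star\in\mathcal C$, the prover's minimizer $f$ satisfies $\|(\tilde{\mathbb E}_jY^f)_j\|\le\|(\tilde{\mathbb E}_jY^\star)_j\|$. Therefore
$$\|(\mathbb E_{\pi_j}Y^f)_j\|\le2\sqrt{\frac{180KH^2}{n'}}+\frac\alpha2\sqrt{\frac n{n'}}\le\frac{28\alpha}{\sqrt{c_4\iota}} .$$

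We have $\log(2m)\le3\iota$. For large $c_4$, this bound and Proposition 2(ii) give the hypotheses of Proposition 3(ii). The test thus passes with probability at least $0.9$. The same bound and Proposition 2(iii) give $|v(f)-V^\star|\le\alpha$. Since $\hat\pi$ is $4\alpha$-optimal, with probability at least $0.95$ we have
$$\hat V\ge V^\star-5\alpha\ge v(f)-6\alpha .$$

The failure probabilities sum to at most $0.26<1/3$. A majority of the rounds is therefore accepted with probability at least $1-e^{-R/18}\ge1-\delta$. ∎

### D.2 Proof of Theorem 5

The checks in step 2 ensure that $|Z_i|\le\frac32\sqrt H\le1/\tau$. The verifier's sample complexity then follows from Proposition 3.

**Soundness.** Let $z_i$ be the mean of $Z_i$ and let $M_i=\max_x|z_i(x)|$. Since $z_i$ is linear in $\phi/\sqrt w$, step 3 implies $M_i^2\le49d\,\mathbb E_\omega z_i^2$. If $M_i\ge\tau$ for some $i$, then
$$\mathbb E_\omega\min(z_i^2,\tau^2)\ge\frac{\tau^2}{M_i^2}\,\mathbb E_\omega z_i^2\ge\frac{\tau^2}{49d}.$$
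By Proposition 3(i), the verifier then rejects with probability at least $1-\delta$.

Otherwise, set $t=2\tau\le1/(7\sqrt H)$. We have $|e_1|\le t\sqrt w$ and $|e_2|\le tH\sqrt w\le w/2$. We show that $\pi_f$ is then $\varepsilon$-optimal.

Fix a policy $\pi$ and an initial state $s_0$. Write $\Sigma[g]=\mathbb E_\pi\sum_{k\ge0}\gamma^kg(x_k)$ and $A(s,a)=V(s)-f(s,a)\ge0$. Telescoping gives
$$V^\pi(s_0)-V(s_0)=\Sigma[e_1]-\Sigma[A].\tag{7}$$
Since $V(s)^2-f(x)^2\le2HA(x)$, the definition of $w$ gives
$$w(x)\le\gamma\,\mathbb E[V(s')^2\mid x]-V(s)^2+2HA(x)+4H+w(x)/2 .$$
Telescoping again yields $\Sigma[w]\le4H\Sigma[A]+8H^2$. By Cauchy–Schwarz,
$$|\Sigma[e_1]|\le t\sqrt{H\,\Sigma[w]}\le2tH\sqrt{\Sigma[A]}+3tH^{3/2}.$$

For every $\pi$, (7) is therefore at most $t^2H^2+3tH^{3/2}\le4tH^{3/2}$. For $\pi_f$ we have $\Sigma[A]=0$, so (7) is at least $-3tH^{3/2}$. The suboptimality of $\pi_f$ is at most $7tH^{3/2}=\varepsilon$.

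**Accurate certificates.** Let $\sigma_f^2(x)=\mathrm{Var}(\gamma V(s')\mid x)$. Call $(f,q)$ *accurate* if $0\le f\le H$, $|e_1|\le1/4$ and $|e_2|\le H/4$. Writing $\bar r$ for the mean reward and $\bar V=\mathbb E[\gamma V(s')\mid x]$, we have
$$w-\sigma_f^2=4H-e_2+(e_1-\bar r)(\bar V+f).$$
An accurate pair thus satisfies
$$\sigma_f^2+H\le w\le\sigma_f^2+5H,\tag{8}$$
and it passes step 2. It also has $\mathbb EZ_i^2\le1$ on every arm, because
$$\mathrm{Var}(r+\gamma V(s'))\le2\sigma_f^2+\tfrac12,\qquad\mathrm{Var}(\gamma^2V(s')^2)\le4H^2\sigma_f^2.\tag{9}$$

**A fitting routine.** Take weights $w_0\ge H$ and a compact set $\mathcal F_0$ of linear functions with values in $[0,H]$. Suppose that $Q^\star\in\mathcal F_0$ and that $\sigma_f^2\le2w_0$ for all $f\in\mathcal F_0$. Let $\omega_0$ be a G-optimal design for $\tilde\phi=\phi/\sqrt{w_0}$, with matrix $\Lambda$. For a function $g$, write $\|g\|_0^2=\mathbb E_{\omega_0}[g^2/w_0]$.

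The routine draws $M_x=\lceil M\omega_0(x)\rceil$ samples at each $x$, which is at most $M+d^2$ in total. For each $f\in\mathcal F_0$, it forms the per-pair sample means of the two targets $r+\gamma V(s')$ and $\gamma^2V(s')^2/H$. It projects these onto the linear functions in $\|\cdot\|_0$, obtaining $\hat T_1f$ and $\hat T_2f$. It returns a minimizer $f$ of $\|\hat T_1f-f\|_0$ over $\mathcal F_0$, together with $q=H\hat T_2f$.

Let $J=d\log(5HM)+\log(4/\delta)$ and assume $M\ge dHJ$. We claim that, with probability at least $1-\delta/4$, the returned pair satisfies
$$\|e_1\|_0+\frac{\|e_2\|_0}H=O\Big(\sqrt{\frac JM}\Big),\qquad\text{and hence}\qquad|e_1|+\frac{|e_2|}H=O\Big(\sqrt{\frac{dJw_0}M}\Big).\tag{10}$$

To see this, fix $f$ and a target, and denote its centered samples by $\eta_{x,i}$. The error of the fit in $\|\cdot\|_0$ is the Euclidean norm of
$$\sum_x\sum_{i\le M_x}\frac{\omega_0(x)}{M_x}\,\Lambda^{-1/2}\tilde\phi(x)\,\frac{\eta_{x,i}}{\sqrt{w_0(x)}} .$$
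Along any unit vector, the summands are independent and bounded by $\sqrt{dH}/M$. By (9), their total variance is at most $8/M$.

Apply Bernstein's inequality, with a union bound over a $1/2$-net of the sphere and a $1/M$-net of $\mathcal F_0$. Passing to the latter net changes the error by $O(1/M)$. All fitting errors are thus $O(\sqrt{J/M}+\sqrt{dH}J/M)=O(\sqrt{J/M})$. Since $Q^\star$ is feasible and has zero residual, the first part of (10) follows. The second part follows from G-optimality.

**The honest prover.** The prover calls the routine twice. Let $C$ be a large absolute constant.

The first call uses $w_0=H^2$, all linear functions with values in $[0,H]$, and $M\ge CdJH^3$. By (10), it returns an accurate pair $(f_0,q_0)$ with $|e_1|\le H^{-1/2}$. The Bellman operator is a $\gamma$-contraction, so $\|f_0-Q^\star\|_\infty\le\sqrt H$.

The second call uses $w_0=q_0-f_0^2+4H$ and restricts $\mathcal F_0$ to the functions with $\|f-f_0\|_\infty\le\sqrt H$. These satisfy $|\sigma_f-\sigma_{f_0}|\le\sqrt H$, so (8) gives $\sigma_f^2\le2w_0$, as required. We take
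$$M\ge CdJ\log(2d)\,H^3/\min(\varepsilon,1)^2 .$$
The prover sends the resulting pair $(f,q)$ and the design $\omega=\omega_0$ of this call.

Since $w_0\le6H^2$, (10) shows that $(f,q)$ is accurate. Applying (8) to both pairs gives $w_0/7\le w\le7w_0$, so step 3 is passed. Moreover, $\mathbb E_\omega z_i^2=O(J/M)$, which meets the hypothesis of Proposition 3(ii) for large $C$.

In each repetition, both tests therefore pass with probability at least $0.8$, and the majority vote fails with probability at most $\delta/2$. The two calls fail with total probability at most $\delta/2$. Taking the smallest admissible $M$ in each call gives the stated sample complexity. ∎
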